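# Minimax Theorems for Quasi-Convex $n$-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *Let $\mathbf R^n$ be ordered by a closed, convex and pointed cone with interior points. We ask when some Pareto minimax value of a quasi-concave-convex function lies below some Pareto maximin value. For bounded functions, under the separate semicontinuity and one-sided compactness of Sion's theorem, this is always so if and only if the ordering is an anti-lattice. For continuous functions on compact convex sets and the componentwise ordering, it is always so if and only if $n\le 2$.*

## 1. – Introduction.

Sion's theorem [15] gives $\inf_y\sup_x f=\sup_x\inf_y f$ for a real function which is quasi-concave and upper semicontinuous in $x$, and quasi-convex and lower semicontinuous in $y$, when one of the two convex domains is compact. If $f$ takes values in $\mathbf R^n$, ordered by a cone $K$, the two sides become sets of Pareto optima. The non-trivial half of the equality then reads:

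$$\text{(M)}\qquad \text{there exist }\ \beta\in\operatorname*{Inf}_{y\in Y}\operatorname*{Sup}_{x\in X}f(x,y)\ \text{ and }\ \alpha\in\operatorname*{Sup}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y)\ \text{ such that }\ \beta\le\alpha .$$

This problem is due to Ferro [8], who calls $\varphi$ quasi-convex if all the sets $\{\varphi\le z\}$ are convex. He proved (M), with equality, for *properly* quasi-convex functions, and a convexified form of (M) for continuous concave-convex functions. These are two independent subclasses of the quasi-convex functions. For the whole class, which is Sion's class when $n=1$, he gave no minimax theorem.

The subject was developed in [13], [9], [10], [17], [18] and in many later papers. As far as we know, the available results either replace an inner optimum by a weak one, or assume more than quasi-convexity. A typical assumption is Tanaka's natural quasi-convexity [18], which permits a strictly positive linear scalarization.

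Here we treat the whole class, with Pareto optima throughout. Call two non-zero elements of $K$ *disjoint* if their infimum exists and is $0$. Cones without such a pair are Kadison's *anti-lattices* [11]. We prove the following.

1. For bounded quasi-concave-convex functions, under Sion's topological hypotheses, (M) always holds **if and only if $K$ has no two disjoint elements** (Theorem 6.2). Thus the $n$-valued Sion theorem is true for $n=1$, false for every cone in $\mathbf R^2$, and true for every cone in $\mathbf R^3$ except those over a triangle or a quadrilateral.

2. For continuous quasi-concave-convex functions on compact convex sets, (M) always holds if some face of $K$ cut out by a tangent hyperplane has no two disjoint elements. It may fail if $K$ has three pairwise disjoint elements (Theorem 6.3). So **for the componentwise ordering it always holds exactly when $n\le2$**, and for $n\le3$ the octant is the only exception, up to linear isomorphism.

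3. For an arbitrary cone and under the hypotheses of 1, (M) holds if the quasi-concavity and the quasi-convexity are *firm* (Theorem 6.1). For bounded functions this contains both theorems of [8]. It also covers bounded, separately continuous functions on compact convex sets with semistrictly quasi-concave-convex components.

The usual route to (M) passes through a saddle point. Ours does not, and in the situation of 2 there may be no saddle point at all.

Section 2 concerns disjoint elements, and Section 3 contains the counterexamples. In Section 4 we prove a contractibility property of Pareto frontiers, and in Section 5 a coincidence theorem which needs no joint continuity. The minimax theorems are stated and proved in Section 6.

## 2. – Cones and disjoint elements in $\mathbf R^n$.

Throughout, $K$ is a closed convex cone with $K\cap(-K)=\{0\}$ and $\operatorname{int}K\neq\emptyset$. We write $a\le b$, $a<b$, $a\ll b$ when $b-a$ belongs to $K$, $K\setminus\{0\}$, $\operatorname{int}K$ respectively. We fix $e\in\operatorname{int}K$ and a linear functional $h$ which is positive on $K\setminus\{0\}$, and we put

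$$\|z\|=\min\{t\ge0:-te\le z\le te\},\qquad K_\delta=\{k\in K:h(k)\ge\delta\}.$$

There is a constant $\kappa$ such that $\|k\|\le\kappa h(k)$ on $K$.

For a bounded set $E$, following [8], $\operatorname{Sup}E$ is the set of maximal elements of $\operatorname{cl}E$ and $\operatorname{Max}E=E\cap\operatorname{Sup}E$. The sets $\operatorname{Inf}E$ and $\operatorname{Min}E$ are defined dually. Every $z\in\operatorname{cl}E$ lies below a point of $\operatorname{Sup}E$, as one sees by maximizing $h$ on $\operatorname{cl}E\cap(z+K)$.

DEFINITION 2.1. – Two elements $p,q\in K\setminus\{0\}$ are *disjoint* if $v\le p$ and $v\le q$ imply $v\le0$. The ordering is an *anti-lattice* if $K$ has no disjoint elements or, equivalently, if only comparable pairs have an infimum. □

A linear functional $\ell\neq0$, non-negative on $K$, will be called *regular* if $\ker\ell$ is the only supporting hyperplane of $K$ at some boundary point. By [14, Theorem 18.8],

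$$K=\{z:\ell(z)\ge0\ \text{ for every regular }\ell\}.\tag{2.1}$$

LEMMA 2.2. – If $\ell$ is regular and $t<\min\{\ell(a),\ell(b)\}$, then $a$ and $b$ have a common lower bound $v$ with $\ell(v)=t$.

PROOF. – Let $\ker\ell$ be the only supporting hyperplane at $k\in K$. If $\ell(w)>0$, then $w+sk\in K$ for large $s$. Otherwise $w+\mathbf Rk$ would miss $K$, and a separating functional would support $K$ at $k$ and be non-positive at $w$. Now choose $v_0$ with $\ell(v_0)=t$ and put $v=v_0-sk$, with $s$ large. □

PROPOSITION 2.3. – The following statements hold:

(i) $p,q\in K\setminus\{0\}$ are disjoint if and only if every regular functional vanishes at $p$ or at $q$ (compare [12]);

(ii) if $p_1,\dots,p_m$ are pairwise disjoint, then $\sum t_ip_i\ge0$ if and only if every $t_i\ge0$;

(iii) a cone in $\mathbf R^3$ has disjoint elements if and only if it is the cone over a triangle or a quadrilateral.

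PROOF. – The two implications in (i) follow from Lemma 2.2 and from (2.1). For (ii), each $p_i$ is positive under some regular functional, and this functional vanishes at the other $p_j$.

As to (iii), let $p,q$ be disjoint. Regular functionals span extreme rays of the dual cone. By (i) they lie in two faces of that cone, each of dimension at most $2$. Hence $K$ is an intersection of at most four half-spaces. Conversely, by (i), two edges of a triangular cone are disjoint, and so are two opposite edges of a quadrilateral cone. □

The two edges of a cone in $\mathbf R^2$ are always disjoint. Circular cones in dimension $n\ge3$ are anti-lattices by (i), and the cones of positive semidefinite matrices are anti-lattices by [11].

LEMMA 2.4. – If $K$ has no disjoint elements, there is $c>0$ with the following property. If $\delta>0$, $p,q\in K_\delta$, and $w\ge v$ for every common lower bound $v$ of $p$ and $q$, then $w\in K_{c\delta}$.

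PROOF. – Clearly $w\ge0$. We may assume $\delta=1$. Since shortening $p$ and $q$ only removes lower bounds, we may also assume $h(p)=h(q)=1$.

If there is no such $c$, we find triples $(p_m,q_m,w_m)$ of this kind converging to $(p,q,0)$, with $p,q\neq0$. Let $v\le p$, $v\le q$ and $\varepsilon>0$. For large $m$, $v-\varepsilon e$ is a lower bound of $p_m$ and $q_m$, so $v-\varepsilon e\le w_m$. Hence $v\le0$, and $p,q$ are disjoint, a contradiction. □

## 3. – Minimax and maximin values.

A function $\varphi$ with values in $\mathbf R^n$ is *quasi-concave* if every set $\{\varphi\ge z\}$ is convex, and *upper semicontinuous* if every such set is closed. It is *quasi-convex*, or *lower semicontinuous*, if $-\varphi$ has the corresponding property. These are the notions of [8, Definitions 4.1 and 4.3].

By Lemma 2.2 and (2.1), $\varphi$ is quasi-concave if and only if $\ell\varphi$ is so for every regular $\ell$ (compare [4]). In this case the sets $\{\varphi\gg z\}$ are convex too, being increasing unions of the sets $\{\varphi\ge z+\varepsilon e\}$.

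We consider two sets of hypotheses on $f:X\times Y\to\mathbf R^n$, with $X,Y$ non-empty. The second implies the first.

**(S)** $X$ is a convex set in a vector space, $Y$ is a compact convex set in a Hausdorff topological vector space, and $f$ is bounded in norm. Each $f(\cdot,y)$ is quasi-concave, and upper semicontinuous on the finite dimensional sections of $X$. Each $f(x,\cdot)$ is quasi-convex and lower semicontinuous.

**(C)** $X$ and $Y$ are compact convex sets in Hausdorff topological vector spaces, and $f$ is continuous, quasi-concave in $x$ and quasi-convex in $y$.

Under (S) we have $\operatorname{Inf}f(x,Y)=\operatorname{Min}f(x,Y)$ by [8, Theorem 4.5]. We put

$$A=\bigcup_{y\in Y}\operatorname{Sup}f(X,y),\qquad B=\bigcup_{x\in X}\operatorname{Min}f(x,Y).$$

The two sets in (M) are, by definition, $\operatorname{Inf}A$ and $\operatorname{Sup}B$. So (M) holds if and only if $a\le b$ for some $a\in\operatorname{cl}A$ and $b\in\operatorname{cl}B$.

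Let $p_1,\dots,p_m$ be pairwise disjoint and $f=\sum f_ip_i$. For every regular $\ell$, the function $\ell f$ is a non-negative multiple of a single $f_i$. By (2.1), $f$ satisfies (S), or (C), whenever all the real functions $f_i$ do. By Proposition 2.3 (ii), the values of $f$ are compared componentwise.

EXAMPLE 3.1. – Let $p_1,p_2$ be disjoint and $X=Y=[0,1]$. Let $f_1$ be the indicator function of $\{x=0,\ y>0\}$, and $f_2$ that of $\{x=1,\ y<1\}$. Then $f=f_1p_1+f_2p_2$ satisfies (S), while $A=\{p_1,p_2\}$ and $B=\{0\}$. So (M) fails. □

With two disjoint elements only, the discontinuity may be unavoidable (Corollary 6.4). With three it is not.

PROPOSITION 3.2. – Let $p_1,p_2,p_3$ be pairwise disjoint. There is a function $f$ satisfying (C), on the product of two triangles, such that

$$B=\{0\},\qquad A\subset\Big\{\sum t_ip_i:\ t_i\ge0,\ \sum t_i\ge1\Big\}.$$

Thus (M) fails, even if $A$ and $B$ are replaced by their closed convex hulls.

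PROOF. – Indices are taken modulo $3$. Let

$$X=\{x\in\mathbf R^3_+:x_1+x_2+x_3=18\},\qquad Y=\{y\in\mathbf R^3_+:y_1+y_2+y_3=4\}.$$

Write $[t]=\min\{3,\max\{0,t\}\}$, and define

$$s_j(x)=[x_{j+2}-x_j]-[x_{j+1}-x_j],\qquad g_j(s,y)=y_j+s(y_{j+1}-y_{j+2}),$$

$$f_j(x,y)=\max\big\{0,\ \min\{4-x_j,\ g_j(s_j(x),y)\}\big\},\qquad f=\sum f_jp_j .$$

*Hypothesis* (C). Each $f_j$ is continuous, and it is quasi-convex in $y$ because it is a monotone function of an affine function of $y$.

On the strip $x_j<4$, at least one of the two brackets in $s_j$ equals $3$. Hence on this strip $s_j\ge\sigma$ is equivalent to

- $x_{j+1}-x_j\le3-\sigma$, if $0<\sigma\le3$;
- $x_{j+2}-x_j\ge3+\sigma$, if $-3<\sigma\le0$.

The conditions $s_j\le\sigma$ are symmetric to these. So the part of the strip where $s_j$ lies in a given closed interval is convex. Since $g_j$ is affine in $s$, the set $\{f_j(\cdot,y)\ge t\}$ is convex for $t>0$. For $t\le0$ it is $X$.

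*The set $B$.* No point lies in all three strips. If $x_j<4$ and $x_{j+1}<4$, then

$$s_j=3-[x_{j+1}-x_j]\ge0,\qquad s_{j+1}=[x_j-x_{j+1}]-3\le0.\tag{3.1}$$

In this case $f(x,y)=0$ at the vertex $y$ with $y_{j+2}=4$. If $x$ lies only in the strip $j$, then $f(x,y)=0$ for $y_j=0$, $y_{j+1}=y_{j+2}=2$. If $x$ lies in no strip, $f(x,\cdot)=0$. Since $f\ge0$, we get $B=\{0\}$.

*The set $A$.* On $Y$ we have the identities

$$g_{j\pm1}(\mp\tfrac12,y)=1+\tfrac14\,g_j(\pm3,y).$$

Let $r_j^\pm\in X$ be the point whose coordinate $j$ is $5/2$ and whose coordinate $j\pm1$ is $0$. By (3.1), $s_j=\pm3$ and $s_{j\pm1}=\mp\frac12$ at this point. Consequently

$$0\le t<1\ \text{ and }\ g_j(\pm3,y)\ge t\quad\text{imply}\quad f_j(r_j^\pm,y)\ge t\ \text{ and }\ f_{j\pm1}(r_j^\pm,y)\ge1.\tag{3.2}$$

Suppose that all the numbers $f_i(x,y)$ are less than $1$. We show that $f(x,y)$ is not maximal in $f(X,y)$.

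First let $f_i(x,y)=0$ for all $i$ other than some $j$. The larger of the two numbers $g_j(\pm3,y)$ is at least $g_j(s_j(x),y)$, and at least $g_j(0,y)\ge0$. So it is at least $f_j(x,y)$, and (3.2) gives $f(r_j^\pm,y)>f(x,y)$ for the corresponding sign.

In the remaining case, $f_j(x,y)>0$ and $f_{j+1}(x,y)>0$ for some $j$, and the third component vanishes. By (3.1), either $s_j(x)=3$ or $s_{j+1}(x)=-3$. Accordingly, (3.2) gives $f(r_j^+,y)>f(x,y)$ or $f(r_{j+1}^-,y)>f(x,y)$. □

EXAMPLE 3.3. – Let $K=\mathbf R^2_+$, $X=Y=[0,1]$ and $f(x,y)=((x-y)^+,(y-x)^+)$. Then (C) holds. The value $f(x,y)$ is minimal in $f(x,Y)$ only if $y=x$. It is then $0$, which is not maximal in $f(X,y)$. So $f$ has no generalized saddle point in the sense of [8]. Nevertheless (M) holds, with $\beta=\alpha=0$. □

## 4. – Firmly quasi-concave functions.

DEFINITION 4.1. – A quasi-concave function $\varphi:X\to\mathbf R^n$ is *firmly* quasi-concave if for every $\delta>0$ there is $\delta'>0$ such that, for all $z\in\mathbf R^n$ and $x_0,x_1\in X$,

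$$\varphi(x_0),\varphi(x_1)\in z+K_\delta\quad\text{implies}\quad\varphi([x_0,x_1])\subset z+K_{\delta'}.\qquad\square$$

By induction the same holds for the convex hull of $m$ points, with $\delta'$ depending also on $m$.

PROPOSITION 4.2. – A quasi-concave function $\varphi$ is firmly quasi-concave in each of the following cases:

(i) $h\varphi$ is quasi-concave; this includes concave, properly quasi-concave and naturally quasi-concave functions;

(ii) $X$ is a compact convex set in a Hausdorff topological vector space, $\varphi$ is continuous, and every set $\{\varphi>z\}$ is convex;

(iii) $K$ has no disjoint elements.

PROOF. – In case (i) take $\delta'=\delta$. In case (iii) take $\delta'=c\delta$, applying Lemma 2.4 to $\varphi(x_0)-z$, $\varphi(x_1)-z$ and $\varphi(x)-z$ for $x\in[x_0,x_1]$.

If the assertion failed in case (ii), there would be $x_0^m,x_1^m$, points $x^m\in[x_0^m,x_1^m]$ and $z_m$ such that $\varphi(x_i^m)\in z_m+K_\delta$ and $\varphi(x^m)-z_m\to0$. Along a subnet we would obtain $x\in[x_0,x_1]$ with $\varphi(x_0)>\varphi(x)$ and $\varphi(x_1)>\varphi(x)$. This contradicts the convexity of $\{\varphi>\varphi(x)\}$. □

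For $K=\mathbf R^n_+$, the sets $\{\varphi>z\}$ are convex if the components are quasi-concave and *semistrictly* so. This means that $\varphi_i(x_1)>\varphi_i(x_0)$ implies $\varphi_i>\varphi_i(x_0)$ on the open segment. Indeed, suppose $\varphi(x_0)>z$ and $\varphi(x_1)>z$, and choose $i$ with $\varphi_i(x_1)>z_i$. Then $\varphi_i>z_i$ on the open segment, whether $\varphi_i(x_0)>z_i$ or $\varphi_i(x_0)=z_i$.

Case (iii) is not reducible to case (i). Let $K$ be polyhedral and $n\ge2$. Whatever $h$ is, there is $u\in\ker h$ on which no regular functional vanishes. Then $\varphi(t)=tu+t^2e$ is quasi-concave near $t=0$, and $h\varphi$ is not. For the semidefinite cone, on the other hand, such a reduction follows from Yuan's lemma [20].

LEMMA 4.3. – Let $\varphi$ be a bounded function on a topological space. If $\varphi$ is upper semicontinuous, then $\{(t,z):z\le\varphi(t)\}$ is closed. If $\varphi$ is lower semicontinuous, then $\{(t,z):z\ll\varphi(t)\}$ is open.

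PROOF. – Let $(t_i,z_i)\to(t,z)$. If $\varphi$ is upper semicontinuous and $z_i\le\varphi(t_i)$, then eventually $\varphi(t_i)\ge z-\varepsilon e$. So $\varphi(t)\ge z-\varepsilon e$ for every $\varepsilon>0$.

Now let $\varphi$ be lower semicontinuous and $z\ll\varphi(t)$. By the first part, applied to $-\varphi$, every cluster point $w$ of $\varphi(t_i)$ satisfies $w\ge\varphi(t)\gg z$. Since $\varphi$ is bounded, eventually $z_i\ll\varphi(t_i)$. □

The Pareto frontier of a quasi-concave function may be disconnected [19]. Benoist [2], [3] established connectedness and contractibility for continuous functions with semistrictly quasi-concave components. We need a relative of his results for arbitrary cones and semicontinuous functions.

We use Cellina's theorem [6]. A bounded multifunction from a compact metric space to $\mathbf R^n$, with closed graph and non-empty convex values, admits continuous functions whose graphs lie in any given neighborhood of its graph.

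THEOREM 4.4. – Let $X$ be convex, and let $\varphi:X\to\mathbf R^n$ be bounded, firmly quasi-concave, and upper semicontinuous on finite dimensional sections. Put $W=\varphi(X)-\operatorname{int}K$. Let $U$ be an open set such that $U+K\subset U$ and $\operatorname{Sup}\varphi(X)-\varepsilon e\subset U$ for some $\varepsilon>0$. Then $W\cap U$ is non-empty and contractible.

PROOF. – Put $\delta=\varepsilon/\kappa$. If $z\in W\setminus U$, there is $a\in\operatorname{Sup}\varphi(X)$ with $a\gg z$. We cannot have $z\ge a-\varepsilon e$, so $\|a-z\|>\varepsilon$ and $h(a-z)>\delta$. Since $a$ is a limit of values of $\varphi$,

$$\text{for every }z\in W\setminus U\text{ there is }x\text{ with }\varphi(x)-z\in\operatorname{int}K_\delta.\tag{4.1}$$

Let $P$ be a $d$-simplex, and let $\delta'$ correspond to $\delta$ and to $d+1$ points. We claim:

$(*)$ for every continuous $s:P\to W$ there is a continuous $s_1:P\to W$ such that $s_1\ge s$, and $s_1(p)\in s(p)+K_{\delta'}$ whenever $s(p)\notin U$.

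Let $F=\{p:s(p)\notin U\}$, a compact set which we may suppose non-empty. By (4.1) there are $\eta>0$, finitely many open sets $N_i$ covering $F$, and points $x_i\in X$, such that

$$\varphi(x_i)\in s(p)+\eta e+K_\delta\qquad\text{for }p\in N_i .$$

Choose a compact polyhedral neighborhood $P'$ of $F$ in $P$, contained in $\bigcup N_i$. Triangulate it so finely that the closed star of every vertex lies in some $N_i$. Send each vertex to a corresponding $x_i$ and extend affinely, obtaining $\xi:P'\to X$.

The function $g=\varphi\circ\xi$ is upper semicontinuous. By firmness, $g(p)\in s(p)+\eta e+K_{\delta'}$ on $P'$. Therefore the multifunction

$$\Phi(p)=\{w\in s(p)+\eta e+K_{\delta'}:\ w\le g(p)\}$$

has non-empty convex values. It is bounded, and its graph is closed by Lemma 4.3.

By Cellina's theorem and the uniform continuity of $s$, there is a continuous $w:P'\to\mathbf R^n$ with the following property. For every $p$ there are $p'$ and $w'\in\Phi(p')$ with

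$$\|w(p)-w'\|<\eta/4,\qquad\|s(p)-s(p')\|<\eta/4 .$$

Put $\tilde s=w-\frac\eta2e$. Then $\tilde s(p)\ll g(p')$, so $\tilde s(p)\in W$, and moreover $\tilde s(p)\in s(p)+K_{\delta'}$. Let $\chi:P\to[0,1]$ be continuous, equal to $1$ on $F$, and supported in the interior of $P'$. Since $W-K\subset W$, the function $s_1=s+\chi(\tilde s-s)$ proves $(*)$.

Now iterate $(*)$, obtaining $s\le s_1\le s_2\le\cdots$. If $s_m(p)\notin U$, none of the earlier values is in $U$, so $h(s_m(p))\ge h(s(p))+m\delta'$. Since $h$ is bounded above on $W$, for large $m$ the function $s_m$ takes values in $W\cap U$. The case $d=0$ shows that this set is non-empty.

Finally let $s:\partial P\to W\cap U$ be continuous. Extend it to a map $P\to W$ by coning to a lower bound of $s(\partial P)$, and construct $s_m$ as above. On $\partial P$, the segments from $s$ to $s_m$ lie above $s$ and below $s_m$, hence in $W\cap U$. So $s$ is null-homotopic in $W\cap U$. An open subset of $\mathbf R^n$ whose homotopy groups all vanish is contractible, by Whitehead's theorem [16]. □

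## 5. – A coincidence theorem.

For $G\subset T\times\mathbf R^n$ we write $G(t)=\{z:(t,z)\in G\}$.

DEFINITION 5.1. – Let $T$ be a compact Hausdorff space. A set $G\subset T\times\mathbf R^n$ is *admissible* if for every $d$ there are open sets $G_0\subset\dots\subset G_d\subset G$ such that, for all $t$, $G_0(t)\neq\emptyset$ and the inclusions $G_j(t)\subset G_{j+1}(t)$ are null-homotopic. □

In particular, an open set with non-empty contractible sections is admissible.

LEMMA 5.2. – Let $G$ be admissible and $d\ge0$. There are a compact set $C\subset G$ and an open covering $\mathcal V$ of $T$ with the following property. Let $\tau$ map a finite simplicial complex into $T$, sending the closed star of each vertex into a member of $\mathcal V$. Then there is a continuous function $s$ from the $d$-skeleton to $\mathbf R^n$ such that

$$\tau(\sigma)\times s(\sigma')\subset C\quad\text{whenever }\sigma'\text{ is a face of }\sigma\text{ and }\dim\sigma'\le d .$$

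PROOF. – We construct $C_j\subset G_j$ and $\mathcal V_j$ for $j=0,\dots,d$.

For each $t$ choose $z_t$ and a closed neighborhood $N_t$ of $t$ with $N_t\times\{z_t\}\subset G_0$. Let $\mathcal V_0$ be a finite covering by interiors of sets $N_t$, and $C_0$ the union of the corresponding products. Send a vertex to $z_t$ if its star is mapped into $N_t$.

Suppose $C_j,\mathcal V_j$ given. For each $t$, let $L_t\subset G_j(t)$ be a compact neighborhood of $C_j(t)$. It is null-homotopic within a compact set $L'_t\subset G_{j+1}(t)$. By compactness, $t$ has a closed neighborhood $N_t$ such that

$$N_t\times L_t'\subset G_{j+1},\qquad C_j(t')\subset L_t\ \text{ for }t'\in N_t .$$

Choose finitely many $N_t$ whose interiors cover $T$. Let $\mathcal V_{j+1}$ refine both this covering and $\mathcal V_j$, and let $C_{j+1}$ be the union of $C_j$ and the corresponding sets $N_t\times L'_t$.

Given $\tau$, define $s$ on the $j$-skeleton by induction. If $\sigma$ is a $(j+1)$-simplex, the union of the simplices containing $\sigma$ is mapped into one of the chosen $N_t$. Then $s(\partial\sigma)\subset L_t$, so $s$ extends to a map $\sigma\to L'_t$. □

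The next proof combines Browder's partitions of unity [5] with a chain argument in the tradition of [7], [1]. The dimension of the polytope which appears in it is not known in advance. The argument succeeds because the values lie in $\mathbf R^n$, so that only the $n$-skeleton matters.

THEOREM 5.3. – Assume (S), let $U,V\subset\mathbf R^n$ be open, and put

$$G=\{(y,z):z\in U,\ z\ll f(x,y)\text{ for some }x\},$$

$$H=\{(x,z):z\in V,\ z\gg f(x,y)\text{ for some }y\}.$$

Suppose that $G$ is admissible, and that $H\cap(P\times\mathbf R^n)$ is admissible for every polytope $P\subset X$. Then there are $x\in X$, $y\in Y$, $u\in U$ and $v\in V$ such that

$$u\ll f(x,y)\ll v .$$

PROOF. – Apply Lemma 5.2 to $G$ with $d=n$, obtaining $C$ and $\mathcal V$. The sets $\{(y,z):z\in U,\ z\ll f(x,y)\}$, for $x\in X$, are open by Lemma 4.3. Finitely many of them cover $C$. Let $P$ be the convex hull of the corresponding points $x$.

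A partition of unity and the convexity of the sets $\{f(\cdot,y)\gg z\}$ give an open set $\Omega\supset C$ and a continuous $\xi:\Omega\to P$ such that

$$z\in U\quad\text{and}\quad z\ll f(\xi(y,z),y)\qquad\text{for }(y,z)\in\Omega.\tag{5.1}$$

Next apply Lemma 5.2 to $H\cap(P\times\mathbf R^n)$, with $d=\dim P$ and the identity map of a fine triangulation. We get a continuous $v:P\to V$ with $(x,v(x))\in H$. The sets $\{x\in P:f(x,y)\ll v(x)\}$, for $y\in Y$, are open by Lemma 4.3 and cover $P$. A second partition of unity gives a continuous $\tau:P\to Y$ such that

$$f(x,\tau(x))\ll v(x)\qquad\text{for }x\in P.\tag{5.2}$$

Let $\Omega'=\{(x,z)\in P\times\mathbf R^n:(\tau(x),z)\in\Omega\}$. By (5.1) and (5.2), it suffices to find a zero in $\Omega'$ of

$$g(x,z)=x-\xi(\tau(x),z).$$

Triangulate $P$ so finely that the closed stars are mapped by $\tau$ into members of $\mathcal V$. Let $s$ be given on the $n$-skeleton $P^{(n)}$ by Lemma 5.2. For a small $r>0$, independent of the simplex $\sigma$, we have

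$$D_\sigma:=\sigma\times\{z:\operatorname{dist}(z,s(\sigma\cap P^{(n)}))<r\}\subset\Omega'.$$

If $P$ is a point we are done. So let $m=\dim P\ge1$, and regard $P$ as a convex body in $\mathbf R^m$.

We construct a chain map $\theta$, from the simplicial chains of $P$ to the singular chains of $\Omega'$, with $\theta(\sigma)$ supported in $D_\sigma$. For $\dim\sigma\le n$, let $\theta(\sigma)$ be the singular simplex $x\mapsto(x,s(x))$. For $\dim\sigma=k+1>n$, proceeding by induction, $\theta(\partial\sigma)$ is a $k$-cycle in $D_\sigma$. This set has the homotopy type of an open subset of $\mathbf R^n$, so $H_k(D_\sigma)=0$ for $k\ge n$. We may therefore choose $\theta(\sigma)$ in $D_\sigma$ with boundary $\theta(\partial\sigma)$.

Let $c$ be the fundamental chain of $P$, and $\pi$ the projection of $\Omega'$ to $P$. The chain $\pi_\#\theta(\sigma)$ is supported in $\sigma$. By the acyclic carrier theorem, $\pi_\#\theta(\partial c)$ is homologous to $\partial c$ in $\partial P$. So it is non-zero in the reduced homology of $\partial P$.

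Suppose that $g$ has no zero, and let $b$ be an interior point of $P$. On $\Omega'\cap\pi^{-1}(\partial P)$ the homotopy

$$x-(1-t)\,\xi(\tau(x),z)-tb,\qquad0\le t\le1,$$

avoids $0$, and it joins $g$ to the map $(x,z)\mapsto x-b$. Hence $g_\#\theta(\partial c)$ is not a boundary in $\mathbf R^m\setminus\{0\}$. But it is the boundary of $g_\#\theta(c)$, a contradiction. □

## 6. – Minimax theorems.

We begin with an arbitrary cone.

THEOREM 6.1. – Assume (S), and let every $f(\cdot,y)$ be firmly quasi-concave.

(i) If every $-f(x,\cdot)$ is firmly quasi-concave too, then (M) holds.

(ii) Let $z\in\mathbf R^n$, and suppose that for every $x$ there is $y$ with $f(x,y)\le z$. Then there is $\beta\in\operatorname{Inf}_{y}\operatorname{Sup}_{x}f(x,y)$ with $\beta\le z$.

PROOF. – Fix $\varepsilon>0$ and put $U=A-2\varepsilon e+\operatorname{int}K$. The set $G$ of Theorem 5.3 is open by Lemma 4.3. Its sections are non-empty and contractible by Theorem 4.4. So $G$ is admissible.

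(i) Put $V=B+2\varepsilon e-\operatorname{int}K$. The same two results, applied to $-f$, show that $H$ is admissible over every polytope. Theorem 5.3 gives $a_\varepsilon\in A$, $b_\varepsilon\in B$ and $(x_\varepsilon,y_\varepsilon)$ such that

$$a_\varepsilon-2\varepsilon e\ll f(x_\varepsilon,y_\varepsilon)\ll b_\varepsilon+2\varepsilon e.\tag{6.1}$$

Since $f$ is bounded, letting $\varepsilon\to0$ along a suitable sequence yields $a\in\operatorname{cl}A$ and $b\in\operatorname{cl}B$ with $a\le b$. This is (M).

(ii) Put $V=z+\varepsilon e-\operatorname{int}K$. Each section $H(x)$ is open and contains $z+te$ for $0<t<\varepsilon$. A compact subset of $H(x)$ lies below one of these points, and contracts to it along segments inside $H(x)$. So $H(x)$ is contractible, and $H$ is admissible over every polytope.

Theorem 5.3 gives $a_\varepsilon\in A$ with $a_\varepsilon\le z+3\varepsilon e$. Hence some point of $\operatorname{cl}A$, and so some point of $\operatorname{Inf}A$, lies below $z$. □

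In the properly quasi-convex case, the two sides of (M) are single points with $\alpha\le\beta$, as shown in [8]. So (i) gives the equality of [8, Theorem 5.1] for bounded $f$. Statements of the type (ii), for continuous functions under stronger convexity assumptions, go back to [9].

We can now determine the orderings for which Sion's theorem holds.

THEOREM 6.2. – The following conditions on $K$ are equivalent:

(a) the ordering is an anti-lattice;

(b) every function satisfying (S) satisfies (M);

(c) every function satisfying (S) satisfies statement (ii) of Theorem 6.1;

(d) every function on $[0,1]\times[0,1]$ which satisfies (S) and takes at most three values satisfies (M).

PROOF. – By Proposition 4.2 (iii) and Theorem 6.1, (a) implies (b) and (c). Clearly (b) implies (d). If (a) fails, Example 3.1 contradicts (d), and it contradicts (c) with $z=0$. □

For continuous functions the class of good cones is strictly larger. The reason is that one regular functional may be optimized first, and disjoint elements then matter only inside its kernel.

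THEOREM 6.3. – The following statements hold:

(i) if there is a regular functional $\ell$ such that $K\cap\ker\ell$ contains no two disjoint elements, then every function satisfying (C) satisfies (M);

(ii) if $K$ contains three pairwise disjoint elements, then some function satisfying (C) does not satisfy (M).

PROOF. – Statement (ii) is Proposition 3.2. For (i), take $\varepsilon,U,V$ as in the proof of Theorem 6.1 (i). It is enough to prove that $G$ is admissible. Indeed, the same argument applied to $(y,x)\mapsto-f(x,y)$ shows that $H$ is admissible over $X$, hence over every polytope. Theorem 5.3 then gives (6.1), and (M) follows.

Let $\mu(y)=\max_x\ell f(x,y)$, a continuous function, and let $X(y)$ be the set where this maximum is attained. It is compact and convex, since $\ell f(\cdot,y)$ is quasi-concave. Let $\varphi$ be the restriction of $f(\cdot,y)$ to $X(y)$.

If $x\in[x_0,x_1]\subset X(y)$ and both $\varphi(x_0)$ and $\varphi(x_1)$ were $>\varphi(x)$, the two differences would lie in $K\cap\ker\ell$. By quasi-concavity they would be disjoint, which is excluded. So the sets $\{\varphi>z\}$ are convex, and $\varphi$ is firmly quasi-concave by Proposition 4.2 (ii). Moreover $\operatorname{Sup}\varphi(X(y))\subset A$, because any value $f(x,y)$ above a value of $\varphi$ has $x\in X(y)$.

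For $\eta>0$ and $0\le c\le\varepsilon$ put

$$W(y;\eta,c)=\{z\in U:z\ll f(x,y)-ce\ \text{ for some }x\text{ with }\ell f(x,y)>\mu(y)-\eta\},$$

$$W^0(y;c)=\{z\in U:z\ll f(x,y)-ce\ \text{ for some }x\in X(y)\}.$$

By Theorem 4.4, applied to $\varphi-ce$ with $\varepsilon/2$ in place of $\varepsilon$, the set $W^0(y;c)$ is non-empty and contractible. The set $\{(y,z):z\in W(y;\eta,c)\}$ is open, is contained in $G$, and has non-empty sections.

Let $\eta>0$ and $0\le c<c''\le\varepsilon$, and put $c'=(c+c'')/2$. We claim that there is $\eta'>0$ such that every $y$ has a corresponding $y_0$ with

$$W(y;\eta',c'')\subset W^0(y_0;c')\subset W(y;\eta,c).\tag{6.2}$$

Fix $y_0$ and put $\gamma=(c''-c)/4$. By compactness there is $\eta_0>0$ such that $\ell f(x,y_0)>\mu(y_0)-2\eta_0$ implies $\|f(x,y_0)-f(x',y_0)\|<\gamma$ for some $x'\in X(y_0)$. For $y$ in a neighborhood of $y_0$ and for all $x$, we have

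$$\|f(x,y)-f(x,y_0)\|<\gamma,\qquad|\ell f(x,y)-\ell f(x,y_0)|<\tfrac12\min\{\eta,\eta_0\}.$$

For such $y$, the inequality $\ell f(x,y)>\mu(y)-\eta_0$ implies $f(x,y)\le f(x',y_0)+2\gamma e$ for some $x'\in X(y_0)$. This is the first inclusion in (6.2), with $\eta'=\eta_0$. If instead $x\in X(y_0)$, then $\ell f(x,y)>\mu(y)-\eta$ and $f(x,y_0)\le f(x,y)+\gamma e$. This gives the second inclusion. Covering $Y$ by finitely many such neighborhoods and taking the least $\eta_0$ proves the claim.

Given $d$, choose $0=c_d<c_{d-1}<\dots<c_0\le\varepsilon$ and $\eta_d=1$. Determine $\eta_{d-1},\dots,\eta_0$ successively by the claim, and define $G_j$ by $G_j(y)=W(y;\eta_j,c_j)$. By (6.2), each inclusion $G_j(y)\subset G_{j+1}(y)$ factors through a contractible set. Thus $G$ is admissible. □

When (C) holds, a cluster point $(x_0,y_0)$ of the points in (6.1) lets us choose $\beta\le f(x_0,y_0)\le\alpha$. Then $\beta$ lies below an element of $\operatorname{Max}f(X,y_0)$, and $\alpha$ lies above an element of $\operatorname{Min}f(x_0,Y)$. So they are proper infimal and supremal elements in the sense of [8]. In particular Theorem 6.1 contains [8, Theorem 5.2], without the convex hulls.

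COROLLARY 6.4. – The following statements hold:

(i) for $K=\mathbf R^n_+$, (S) implies (M) if and only if $n=1$, while (C) implies (M) if and only if $n\le2$;

(ii) for $n\le3$, (C) implies (M) if and only if $K$ is not linearly isomorphic to $\mathbf R^3_+$;

(iii) for $K=\mathbf R^n_+$ and any $n$, (M) holds if $X,Y$ are compact convex sets in Hausdorff topological vector spaces, $f$ is bounded and separately continuous, and all the functions $f_i(\cdot,y)$ and $-f_i(x,\cdot)$ are quasi-concave and semistrictly so.

PROOF. – The coordinate vectors of $\mathbf R^n_+$ are pairwise disjoint. This gives the negative assertions, by Theorems 6.2 and 6.3 (ii). For $n=1$ the ordering is an anti-lattice.

For $n\le2$ and $\ell$ regular, $K\cap\ker\ell$ is $\{0\}$ or a half-line, so Theorem 6.3 (i) applies. For $n=3$, Proposition 2.3 (iii) leaves only the cone over a quadrilateral to be examined. There the functional defining one facet is positive at every non-zero point of the opposite facet. By Proposition 2.3 (i), the latter facet has no disjoint elements, and Theorem 6.3 (i) applies again.

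Statement (iii) follows from Theorem 6.1, Proposition 4.2 (ii) and the remark after that proposition. □

For $n\ge4$ there are cones to which neither part of Theorem 6.3 applies, such as the product of two three-dimensional circular cones. Thus the classification of cones given here is complete under (S), while under (C) it is complete for the componentwise orderings and for $n\le3$.
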